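\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\R{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of partial calmness for bilevel optimization problems with linear lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	A bilevel optimization problem is partially calm at each local minimizer
	if its lower level is a linear program in which only the right-hand side
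	depends on the parameter. This theorem is usually proved by linear programming
	duality or deduced from an error bound such as Hoffman's. In this note, we
	give a short proof which needs neither. It fixes one descent direction
	for each set of active constraints and then minimizes a linear function over
	a compact set. The same argument covers parameter-dependent coefficients
	under a constant rank condition.
\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization, Error bounds, Partial calmness

\noindent\textbf{MSC:} 49J53, 90C05, 90C30

\section{Introduction}\label{sec:introduction}

This note deals with the bilevel optimization problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\}
\end{equation}
for a locally Lipschitz continuous objective $F\colon\R^n\times\R^m\to\R$ and a
nonempty, closed set $X\subset\R^n$. The lower level is the linear program behind
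\begin{equation}\label{eq:LL}
	\forall x\in\R^n\colon\quad
	S(x):=\argmin_y\{c^\top y\mid A(x)+By\leq 0\},
\end{equation}
where $c\in\R^m$ and $B\in\R^{q\times m}$ are fixed and $A\colon\R^n\to\R^q$ is
continuous. We denote its feasible set and its optimal value by
\[
	\Gamma(x):=\{y\in\R^m\mid A(x)+By\leq 0\},
	\qquad
	\varphi(x):=\inf\{c^\top y\mid y\in\Gamma(x)\}.
\]
A point $y\in\Gamma(x)$ belongs to $S(x)$ exactly if $c^\top y-\varphi(x)\leq 0$.
\emph{Partial calmness}, introduced by \citet{YeZhu1995}, means that this last
constraint can locally be moved into the objective with a finite weight. It is
the usual starting point for optimality conditions based on $\varphi$.

For affine $A$, partial calmness of \eqref{eq:BPP} at all local minimizers was
stated in \citet[Proposition~4.1]{YeZhu1995}. Mehlitz, Minchenko, and Zemkoho
repaired a gap in the original argument and admitted any continuous $A$, see
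\citet[Theorem~4.1]{MMZ2021}. They write $\dist(y,S(x))$ as the value of a linear
program, dualize it, and bound the vertices of the dual feasible set.
A derivation from a general theory of R-regular mappings is discussed in
\citet{MehlitzMinchenko2022}. One may also apply the error bound of
\citet{Hoffman1952} to the inequalities which describe $S(x)$, but this
merely shifts the work to the proof of that bound.

Here, we prove the theorem of \citet{MMZ2021} from scratch. The only result we
invoke is Weierstra\ss' theorem on minima over compact sets. The key observation
is that a feasible descent direction at one point is also one at every other
point with the same active constraints, whatever the value of $x$. Thus, finitely
many directions serve all parameters at once. They can be chosen arbitrarily,
and the length of the longest one is the constant we need.

The underlying principles are classical. Choosing an extremal point in a cone
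and showing that it cannot be improved is the method of \citet{BishopPhelps1963}
and \citet{Ekeland1974}. It was applied to error bounds by \citet{Ioffe1979} and
to Hoffman's bound by \citet{AzeCorvellec2002}. The latter paper and
\citet{PenaVeraZuluaga2021}, where Hoffman constants are obtained from the
finitely many tangent cones of a polyhedron, are the closest precursors we know
of. Our contribution is to reduce this approach to a few lines which need no
supporting theory. A detailed comparison is given in Remark~\ref{rem:comparison}.

We proceed as follows. Section~\ref{sec:notation} fixes the notation, and
Section~\ref{sec:partial_calmness} recalls the definition of partial calmness.
Section~\ref{sec:linear} contains the proof, followed by some remarks and an
extension to parameter-dependent coefficients. A brief summary is given in
Section~\ref{sec:conclusions}.

\section{Notation}\label{sec:notation}

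Throughout, $\norm{\cdot}$ is the maximum norm, also on product spaces. The
closed ball $\mathbb B_\varepsilon(v)$ of radius $\varepsilon$ around $v$ and the
distance $\dist(v,P)$ from $v$ to a set $P$ refer to this norm. The vector
$\mathtt e$ has all entries equal to $1$. For $I\subset\{1,\ldots,q\}$, the matrix
$B_I$ consists of the rows of $B$ with index in $I$, and conditions on $B_I$ are
void if $I=\varnothing$. For $y\in\Gamma(x)$, the indices of the active
constraints form the set
\[
	I(x,y):=\{i\in\{1,\ldots,q\}\mid (A(x)+By)_i=0\}.
\]

\section{Partial calmness}\label{sec:partial_calmness}

For the lower level \eqref{eq:LL}, the definition of \citet{YeZhu1995} takes the
following form.

\begin{definition}\label{def:partial_calmness}
	Problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer
	$(\bar x,\bar y)$ if there are $\delta,\bar\kappa>0$ such that
	$F(\bar x,\bar y)\leq F(x,y)+\bar\kappa|u|$ holds whenever
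	\begin{equation}\label{eq:triplet}
		(x,y,u)\in\mathbb B_\delta(\bar x,\bar y,0),\qquad
		x\in X,\qquad y\in\Gamma(x),\qquad c^\top y-\varphi(x)\leq u.
	\end{equation}
\end{definition}

The last two conditions in \eqref{eq:triplet} force $\varphi(x)$ to be finite and
$u$ to be nonnegative. We do not need to know beforehand that the infimum
$\varphi(x)$ is attained.

\section{Linear lower level problems}\label{sec:linear}

The next statement is \citet[Theorem~4.1]{MMZ2021}.

\begin{theorem}\label{thm:main}
	If $S$ is given by \eqref{eq:LL}, then \eqref{eq:BPP} is partially calm at
	each of its local minimizers $(\bar x,\bar y)$.
\end{theorem}
\begin{proof}
	For each $I\subset\{1,\ldots,q\}$ for which the system
	\begin{equation}\label{eq:direction}
		B_Id\leq 0,\qquad c^\top d=-1
	\end{equation}
	is solvable, fix one solution $d_I$. Let $M>0$ bound the norms of these
	finitely many vectors. Choose $\gamma,L>0$ such that, on
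	$\mathbb B_\gamma(\bar x,\bar y)$, the function $F$ has Lipschitz constant $L$
	and $(\bar x,\bar y)$ is optimal for \eqref{eq:BPP}. Set $\delta:=\gamma/(M+1)$.

	Let $(x,y,u)$ satisfy \eqref{eq:triplet}. The closed set
	\[
		K:=\{z\in\Gamma(x)\mid\norm{z-y}\leq M\,c^\top(y-z)\}
	\]
	contains $y$. It lies in $\mathbb B_{Mu}(y)$ because
	$c^\top(y-z)\leq c^\top y-\varphi(x)\leq u$ for all $z\in\Gamma(x)$.
	Hence, $z\mapsto c^\top z$ attains its minimum over $K$ at some point $\hat y$.

	We claim that $\hat y\in S(x)$. Otherwise, some $w\in\Gamma(x)$ satisfies
	$c^\top w<c^\top\hat y$. Then a positive multiple of $w-\hat y$ solves
	\eqref{eq:direction} for $I:=I(x,\hat y)$, so $d_I$ is defined. For small $t>0$,
	the point $z:=\hat y+td_I$ belongs to $\Gamma(x)$, since $B_Id_I\leq 0$ and the
	constraints outside $I$ are inactive at $\hat y$. Moreover,
	$c^\top z=c^\top\hat y-t$ and
	\[
		\norm{z-y}\leq\norm{\hat y-y}+Mt\leq M\,c^\top(y-\hat y)+Mt=M\,c^\top(y-z).
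	\]
	Thus, $z\in K$, which contradicts the choice of $\hat y$.

	Consequently, $(x,\hat y)$ is feasible to \eqref{eq:BPP}. It lies in
	$\mathbb B_\gamma(\bar x,\bar y)$ as $\norm{\hat y-\bar y}\leq Mu+\delta\leq\gamma$.
	This gives
	\[
		F(\bar x,\bar y)\leq F(x,\hat y)\leq F(x,y)+L\norm{\hat y-y}\leq F(x,y)+LMu,
	\]
	i.e., partial calmness holds with $\bar\kappa:=LM$.
\end{proof}

The proof is complete at this point, and nothing below is needed for it.
We first record what else it shows and how it relates to earlier arguments.

\begin{remark}\label{rem:sharp_minimum}
	The construction of $\hat y$ uses neither $F$, $X$, and $\delta$ nor the
	continuity of $A$. Taking $u:=c^\top y-\varphi(x)$, we see that whenever
	$\varphi(x)$ is finite, $S(x)$ is nonempty and
	\begin{equation}\label{eq:UWSM}
		\forall y\in\Gamma(x)\colon\quad
		\dist(y,S(x))\leq M\,(c^\top y-\varphi(x)),
	\end{equation}
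	where $M$ depends on $B$ and $c$ only. This is the uniformly weak sharp minimum
	property noted in \citet[Lemma~2.1]{MinchenkoBerezhnov2017} and
	\citet[Remark~4.3]{MMZ2021}. For a single linear program, it goes back to
	\citet{MangasarianMeyer1979}.

	Hoffman's bound is a special case of \eqref{eq:UWSM}. Indeed, let
	$P:=\{z\mid Dz\leq b\}$ be nonempty, fix any $y$, and set
	$r:=\norm{\max\{0,Dy-b\}}$. The program
	$\min_{z,s}\{s\mid Dz-s\mathtt e\leq b,\ s\geq 0\}$ has the value $0$, the
	solution set $P\times\{0\}$, and the feasible point $(y,r)$. Hence,
	$\dist(y,P)\leq Mr$ holds with a constant $M$ depending on $D$ only.
\end{remark}

\begin{remark}\label{rem:comparison}
	The last paragraph of the proof is the usual exact penalization step, see
	\citet[Proposition~2.4.3]{Clarke1983}, and it is the same in \citet{YeZhu1995}
	and \citet{MMZ2021}. The difference lies in how \eqref{eq:UWSM} is reached.
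	\begin{itemize}
		\item[(i)] The proof in \citet{MMZ2021} uses three theorems of linear
			programming: solvability of programs with finite value, strong duality,
			and attainment of the dual optimum at one of finitely many vertices.
		\item[(ii)] A proof via Hoffman's bound needs the first of these theorems
			together with a proof of the bound. The latter is commonly obtained by
			duality, see \citet{GulerHoffmanRothblum1995,BurkeTseng1996}, or by
			projecting onto the polyhedron and representing the normal vector with the
			aid of Farkas' lemma and Carath\'eodory's theorem.
		\item[(iii)] The two closest approaches aim at the best constant.
			\citet{AzeCorvellec2002} combine Ekeland's principle with a description of
			the slope of a convex function by its subdifferential.
			\citet{PenaVeraZuluaga2021} pass through polyhedral sublinear mappings and
			attach to each relevant tangent cone a max--min problem over all
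			right-hand sides.
	\end{itemize}
	None of these tools appears above. The point $y$ is feasible, so only the single
	number $c^\top y$ has to be decreased, and one arbitrary vector per active set
	is enough for that. We never have to decide which of the systems
	\eqref{eq:direction} are solvable, which is why no theorem of the alternative
	is required.
\end{remark}

The proof also shows what can go wrong for the more general lower level
\begin{equation}\label{eq:LL_general}
	\forall x\in\R^n\colon\quad
	S(x):=\argmin_y\{c(x)^\top y\mid A(x)+B(x)y\leq 0\}
\end{equation}
with continuous functions $c$, $A$, and $B$. Here, $\Gamma$, $\varphi$, $I(x,y)$,
and Definition~\ref{def:partial_calmness} are read with $c(x)$ and $B(x)$ in
place of $c$ and $B$. The directions now solve
\begin{equation}\label{eq:direction_general}
	B(x)_Id\leq 0,\qquad c(x)^\top d=-1,
\end{equation}
and they may become unbounded as $x$ tends to $\bar x$.

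\begin{example}
	The counterexample to partial calmness in \citet[Example~4.5]{MMZ2021} has the
	lower level $\min_y\{-x^2y\mid y\in[0,1]\}$ and the reference parameter
	$\bar x=0$. For $x\neq 0$ and $I=\varnothing$, the only solution of
	\eqref{eq:direction_general} is $d=1/x^2$.
\end{example}

A constant rank condition rules out this behaviour.

\begin{theorem}\label{thm:constant_rank}
	Let $S$ be given by \eqref{eq:LL_general}, and let $(\bar x,\bar y)$ be a local
	minimizer of \eqref{eq:BPP}. Suppose that there is $\rho>0$ such that, for each
	$J\subset I(\bar x,\bar y)$, the matrix
	\[
		G^J(x):=\begin{bmatrix}c(x)^\top\\ B(x)_J\end{bmatrix}
	\]
	has constant rank on $\mathbb B_\rho(\bar x)$. Then \eqref{eq:BPP} is partially
	calm at $(\bar x,\bar y)$.
\end{theorem}
\begin{proof}
	Take $x\in\mathbb B_\rho(\bar x)$ and $I\subset I(\bar x,\bar y)$ such that
	\eqref{eq:direction_general} is solvable, and let $d$ be its solution of least
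	Euclidean norm. Among the rows of $B(x)_I$ which are orthogonal to $d$, pick a
	maximal linearly independent family, indexed by $J\subset I$. Since
	$c(x)^\top d\neq 0$, the matrix $G^J(x)$ has full row rank. Set
	$v:=(-1,0,\ldots,0)^\top$. The vector $d$ solves $G^J(x)d'=v$, and all solutions
	$d'$ close to $d$ satisfy \eqref{eq:direction_general}. By convexity, $d$ is
	therefore the solution of least Euclidean norm of this equation, i.e.,
	\[
		d=G^J(x)^\top\bigl(G^J(x)G^J(x)^\top\bigr)^{-1}v.
	\]
	By assumption, $G^J$ has full row rank on all of $\mathbb B_\rho(\bar x)$. Thus,
	the right-hand side is continuous in $x$ on this ball and, hence, bounded there.
	As there are finitely many sets $J$, we obtain $\norm{d}\leq M$ with a constant
	$M>0$ independent of $x$ and $I$.

	Now repeat the proof of Theorem~\ref{thm:main} with this $M$ and with $c(x)$ and
	$B(x)$ in place of $c$ and $B$. Choose $\gamma\leq\rho$ so small that the
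	constraints outside $I(\bar x,\bar y)$ are inactive on
	$\mathbb B_\gamma(\bar x,\bar y)$. The inclusion $K\subset\mathbb B_{Mu}(y)$
	alone yields $(x,\hat y)\in\mathbb B_\gamma(\bar x,\bar y)$. Hence,
	$I(x,\hat y)\subset I(\bar x,\bar y)$, and a direction of norm at most $M$ is
	available where the proof calls for $d_I$.
\end{proof}

In \citet[Theorem~4.6]{MMZ2021}, a constant rank condition which includes the
one above is combined with local Lipschitz continuity of the data and inner
semicontinuity of $S$. The conclusion there is an R-regularity property of the
solution mapping, from which partial calmness follows.
Theorem~\ref{thm:constant_rank} makes no claim about R-regularity, but it shows
that the two additional assumptions are not needed for partial calmness.

\section{Conclusions}\label{sec:conclusions}

For a linear lower level with parameter-dependent right-hand side, partial
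calmness follows from two elementary facts: there are finitely many active sets,
and a linear function attains its minimum on a nonempty compact set. The
solvability of the lower level problem and Hoffman's bound come out of the
argument as by-products. If the coefficients depend on the parameter as well, the
proof remains valid as long as the normalized descent directions can be kept
bounded, and a constant rank condition guarantees this.

\end{document}
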